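\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\SC}{\Sigma_{\rm C}}
\newcommand{\ST}{\Sigma_{\rm T}}
\newcommand{\pC}{\phi_{\rm C}}
\newcommand{\pT}{\phi_{\rm T}}
\newcommand{\kT}{\kappa_{{\rm T},1}}
\newcommand{\vect}{\operatorname{vec}}

\title{Temporally Weighted PCA without Spectral Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporally weighted PCA recovers the loading space of a factor model from the
leading eigenvectors of a weighted Gram matrix. Lyu and Yuan established
consistency, row-wise error bounds and asymptotic normality for this method
when the factors are weak and the noise is dependent across units and over
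time. Their proofs expand spectral projectors in infinite series and control
the terms by a leave-one-out induction. We give a short proof that needs only
the Davis--Kahan and Hanson--Wright inequalities. Each row-wise bound comes
from an inequality with the unknown on both sides, and normality comes from
exact estimating equations. The argument also weakens the hypotheses: in a
balanced, well-conditioned panel the loadings are asymptotically normal as soon
as the factor strength diverges. We further show that one of the stated row-wise
bounds misses a term when the loadings are concentrated on few units, and we
supply that term.
\end{abstract}

\section{Introduction}

Suppose that a panel of $N$ series is observed at $T$ dates and follows the
factor model
\[
X=LF^\top+E,
\]
with loadings $L\in\mathbb R^{N\times r}$, factors $F\in\mathbb R^{T\times r}$
and centered noise $E$. Ordinary PCA works with $XX^\top$. Its behavior under
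strong factors is classical \citep{bai}. For weak factors it can be
inconsistent \citep{onatski}, although inference remains possible at much lower
signal levels than the classical theory requires \citep{choi,fan}.

\citet{ly}, henceforth LY, replace $XX^\top$ by $S=XQX^\top$, where the
symmetric weight $Q$ is chosen to keep the factor signal and shrink
$\EE[EQE^\top]$. Their central results form a chain: consistency (Theorems~1
and~2 of LY), bounds in the $\ell_2\to\ell_\infty$ norm (Theorem~4), and
asymptotic normality of the loadings and factors (Theorems~7 and~8). We give a
new proof of this whole chain. Their remaining results, including those on
cross-validation, are not treated here.

The difficulty is that the estimated subspace depends on every row and column
of the noise. LY handle it with the projector series of \citet{xia}. Following
\citet{agterberg}, they bound each term of the series row by row, by induction
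on its order, with a leave-one-out comparison at every step. A second series is
used for the factors, and the limit theorems are extracted from the two series.

A second line of work applies leave-one-out directly to eigenvectors; see
\citet{abbe}, \citet{cai}, \citet{chen} and \citet{pensky}, and \citet{fan} for
cross-sectionally correlated noise. There the Davis--Kahan residual is usually
evaluated at the \emph{auxiliary} eigenvectors. These must then be aligned with
the true ones and bounded row by row themselves.

We evaluate the residual at the \emph{actual} projector $P$ of $S$. Let $S'$ be
$S$ with one row or column of the underlying independent noise removed, let $P'$
be its projector, and let $\Delta$ be the signal strength. For any vector $x$,
\begin{equation}\label{eq:idea}
\|Px\|\le\|P'x\|+\frac{2\|x\|}{\Delta}\,\|(S-S')P\|.
\end{equation}
The difference $S-S'$ has rank at most two, and the random part of
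$\|(S-S')P\|$ consists of the same quantities that we are trying to bound. They
carry a small coefficient, so they move to the left-hand side. Of $P'$ we need
only its rank, its independence from the deleted noise, and a spectral-norm
bound.

Several ingredients are borrowed. Deleting from the whitened noise is the device
of LY, and our column step is a shortened form of their Lemma~19. Comparing
projectors along a noise vector, as in \eqref{eq:idea}, appears in
\citet{zhang}. The rank-two form of a deletion is exploited by \citet{bhardwaj}.
Deriving normality from estimating equations is the approach of \citet{bai},
which \citet{choi} combine with second-moment leave-one-out bounds.

The paper makes three contributions.
\begin{itemize}
\item \emph{A short proof.} It uses no series, no induction and no row-wise
analysis of auxiliary eigenvectors.
\item \emph{Weaker conditions.} The condition numbers of the cross-sectional
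covariance disappear from the row-wise bounds. The logarithms disappear from the
signal condition for normality of the loadings.
\item \emph{A correction.} The first bound in Theorem~4 of LY fails for
concentrated loadings (Example~\ref{ex}). We prove it under the original
hypothesis with one necessary extra term, which is absorbed when the loadings
are incoherent.
\end{itemize}

Section~\ref{sec:sub} states the subspace bounds and Section~\ref{sec:inf} the
limit theorems. Complete proofs follow in the Supplementary Material.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for
the Frobenius norm, $\|\cdot\|_1$ for the largest absolute column sum, and
$\|\cdot\|_{2,\infty}$ for the largest row norm. The $r$th singular value is
$s_r(\cdot)$, and $\vect$ stacks rows. Put $n=N\vee T\ge2$ and $\ell=r+\log n$.
The relation $a\lesssim b$ means $a\le Cb$, and $a\ll b$ means $a/b\to0$.
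Constants in Section~\ref{sec:sub} are universal, and $C_0$ is a sufficiently
large one. Applied to matrices, $O(\cdot)$ and $O_p(\cdot)$ refer to the
spectral norm.

\section{Weighted PCA and Its Subspace Error}\label{sec:sub}

Let $P$ project onto the eigenvectors of $S=XQX^\top$ belonging to its $r$
algebraically largest eigenvalues. Weighted PCA computes the rank-$r$ singular
value decomposition $T^{-1/2}PX=\hat U\hat\Sigma\hat V^\top$ and returns
$\hat L=\hat U\hat\Sigma$ and $\hat F=\sqrt T\hat V$. We have
$\hat U\hat U^\top=P$ whenever $PX$ has rank $r$; otherwise $\hat U$ is not
unique and we choose it so that this holds. The population counterpart is
$T^{-1/2}M=U\Sigma V^\top$, where $M=LF^\top$.

\begin{assumption}\label{as}
$L^\top L=\operatorname{diag}(\lambda_1^2,\dots,\lambda_r^2)$ with
$\lambda_1\ge\dots\ge\lambda_r>0$, and $\|T^{-1}F^\top F-I\|\le1/2$. The weight
$Q$ is symmetric, $\|Q\|=1$, and $F^\top QF$ is positive definite.
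\end{assumption}

This assumption is in force throughout, and $F$ is treated as fixed. In LY, $F$
is independent of $E$ and the condition on $F^\top F$ holds with probability at
least $1-\eta_F$. Conditioning on $F$ therefore turns our bounds into theirs,
with $\eta_F$ added to the failure probability. Define
\[
\Delta=\lambda_r^2s_r(F^\top QF),\quad \kappa=\lambda_1/\lambda_r,\quad
\Pi=UU^\top,\quad \Pi_V=VV^\top,\quad \xi=\|P-\Pi\|.
\]
Assumption~\ref{as} gives
\begin{equation}\label{eq:basic}
\lambda_r/\sqrt2\le s_r(\Sigma)\le\|\Sigma\|\le2\lambda_1,\qquad
U^\top MQM^\top U\succeq\Delta I,\qquad \Delta\le2\lambda_r^2T.
\end{equation}
We call a random vector or matrix \emph{standard} if its entries are independent
and centered, with unit variance and $\psi_2$-norm at most $K$, where $K\ge1$.

\subsection{Bounds in Spectral Norm}

The first result allows an arbitrary noise covariance $\Sigma_{\rm e}$.

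\begin{theorem}\label{t:spec}
Let $\vect(E)=\Sigma_{\rm e}^{1/2}g$ with $g$ standard. Put
$\sigma=\|\Sigma_{\rm e}\|^{1/2}$, $\Psi=\EE[EQE^\top]$ and
\[
\omega=K\sigma\lambda_1\sqrt{NT}+K^2\sigma^2(\|Q\|_{\rm F}+\sqrt N)\sqrt N.
\]
If $\Delta\ge C_0(\omega+\min_{\zeta\in\mathbb R}\|\Psi-\zeta I\|)$, then with
probability $1-O(e^{-N})$,
\[
\xi\lesssim\frac{\omega+\|U^\top\Psi U_\perp\|}{\Delta},\qquad
\xi\le\frac12,\qquad s_r(\hat\Sigma)\ge\frac{\lambda_r}4.
\]
\end{theorem}

This contains Theorem~1 of LY. From now on the noise is separable:
\[
E=AGB,\qquad A=\SC^{1/2},\qquad B=\ST^{1/2},\qquad G\text{ standard},
\]
with $\SC$ and $\ST$ positive definite. Write $\bar Q=BQB$ and
$\tau=\operatorname{Tr}\bar Q$. Then $\sigma=\|A\|\|B\|$ and $\Psi=\tau\SC$, so
Theorem~\ref{t:spec} also contains Theorem~2 of LY.

\subsection{Bounds in $\ell_2\to\ell_\infty$ Norm}

Let $\mu=\|U\|_{2,\infty}$, $\nu=\|V\|_{2,\infty}$ and
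\[
\pC=\frac{\|A\|_1}{\|A\|},\qquad \pT=\frac{\|B\|_1}{\|B\|},\qquad
\kT=\|B\|_1\|B^{-1}\|_1,\qquad h=\min_{\zeta\in\mathbb R}\|\tau\SC-\zeta I\|_1.
\]
Note that $\pC\ge1$, $\kT\ge\pT\ge1$, $\mu\ge N^{-1/2}$ and $\nu\ge T^{-1/2}$.

\begin{theorem}\label{t:row}
{\rm(i)} Put
$\bar\omega=K\sigma\lambda_1\sqrt{T\ell}+K^2\sigma^2\pC^2\sqrt{nN}+h$. If
$\Delta\ge C_0\bar\omega$, then with probability $1-O(e^{-N}+n^{-9})$,
\[
\|P-\Pi\|_{2,\infty}\lesssim
\frac{K\sigma\sqrt\ell\,(\lambda_1\sqrt T+K\sigma\pC\sqrt n)+\mu\bar\omega}{\Delta}
+\frac{\mu K\sigma\lambda_1\sqrt{NT}}{\Delta}.
\]
The first fraction alone bounds $\|(I-\Pi)P\|_{2,\infty}$.

{\rm(ii)} Put $\theta=K^2N\|A\|^2\|\bar Q\|_1/\Delta$. If the condition of
Theorem~\ref{t:spec} holds, $\theta\le1/C_0$ and $9\log n\le N$, then with
probability $1-O(n^{-9})$,
\[
\|\hat V\hat V^\top-\Pi_V\|_{2,\infty}\lesssim
\frac{K\sigma\pT\sqrt\ell+\nu\{K\sigma(\sqrt T+\sqrt n\,\xi)
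+\theta\kT\lambda_1\sqrt T\}}{\lambda_r\sqrt T}.
\]
\end{theorem}

Part~(ii) implies the second claim of Theorem~4 of LY. Their numerator
$\nu\,\overline{\sf Err}_V$ is ours plus $\nu\lambda_1\sqrt T\xi$, and their
condition $\lambda_r\sqrt T>C_1\overline{\sf Err}_V$ forces $\theta\le1/C_1$.

Their first claim assumes $\Delta\ge C_0\overline{\sf Err}_U$ and asserts
$\|P-\Pi\|_{2,\infty}\lesssim\mu\,\overline{\sf Err}_U/\Delta$, where
\[
\overline{\sf Err}_U=\kappa_{{\rm C},1}\kappa_{{\rm C},2}\Big(h
+K\sigma\pC\mu^{-1}\lambda_1\sqrt{Tr}\log n
+K^2\sigma^2\pC^2\sqrt{nNr\log n}\Big)
\]
and $\kappa_{{\rm C},1},\kappa_{{\rm C},2}\ge1$ are condition numbers of $A$.
Since $\bar\omega\lesssim\overline{\sf Err}_U$, their hypothesis implies ours,
and our first fraction is $O(\mu\,\overline{\sf Err}_U/\Delta)$. So is the
second when $\mu\lesssim\sqrt{r/N}\log n$. The quantity
$K\sigma\lambda_1\sqrt{NT}$ occurs in the proof of their Lemma~5 but not in
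their theorem. In general it cannot be left out.

\begin{example}\label{ex}\upshape
Let $N=T=n$, $r=1$, $L=\sqrt n\,e_1$, $F=(1,\dots,1)^\top$ and $Q=A=B=I$, with
Gaussian noise. Then $\Delta=n^2$, $\mu=1$ and
$\overline{\sf Err}_U\asymp n\log n$, so the bound stated in LY is
$n^{-1}\log n$. Here $\|(P-\Pi)e_1\|=\|(I-P)\Pi\|=\xi$. Since $S$ commutes with
$P$,
\[
2\|S\|\xi\ge\|S\Pi-\Pi S\|\ge\|(I-\Pi)Se_1\|=\|(I-\Pi)E\,X^\top e_1\|.
\]
With probability tending to one, $\|S\|\lesssim n^2$ and
$\|X^\top e_1\|\asymp n$. The matrix $(I-\Pi)E$ is independent of $X^\top e_1$,
so the right side is of order $n^{3/2}$. Hence
$\|P-\Pi\|_{2,\infty}\gtrsim n^{-1/2}$, the order of the second fraction in
Theorem~\ref{t:row}(i).
\end{example}

\section{Factor Analysis: Asymptotic Normality}\label{sec:inf}

In this section $N,T\to\infty$, $r$ and $K$ are fixed, and
$s_r(F^\top QF)\gtrsim T$. LY display $K$ in their conditions, but their
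Lindeberg step also treats it as a constant. Some such restriction is needed: if
each $G_{it}$ is zero with probability $1-K^{-2}$ and $T\ll K^2$, a given row of
$G$ vanishes with probability tending to one.

Let $R$ be the orthogonal polar factor of $\hat V^\top V$, and set
$\check V=\hat VR$ and $\check L=\hat LR$. The aligned errors of LY are
\[
\hat L-LR_{L,Q}=(\check L-U\Sigma)R^\top,\qquad
\hat F-FR_{F,Q}=\sqrt T(\check V-V)R^\top.
\]
Define $J=V^\top QV$, $\Omega_{L,i}=[\SC]_{ii}V^\top Q\ST QV$ and
$\Omega_{F,t}=[\ST]_{tt}U^\top\SC U$.

\begin{theorem}\label{t:L}
Suppose that $\mu\lesssim N^{-1/2}$, $s_r(\Omega_{L,i})\gtrsim1$,
$\|B^{-1}\|\|BQV\|_{2,\infty}\to0$, $N\gg\kappa^2\sigma^2$ and
\[
\lambda_r\gg(\kappa^2+\pC^2)\sigma^2\sqrt{n/T}+\kappa\sigma^2\sqrt{T/N}
+h/\sqrt{NT}.
\]
Then $\sqrt T\,\Omega_{L,i}^{-1/2}J(\check L-U\Sigma)^\top e_i
\overset d\to\mathcal N(0,I_r)$.
\end{theorem}

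The hypotheses of Theorem~7 of LY imply these term by term. In our notation
their signal condition reads
\[
\lambda_r\gg\kappa^5\kappa_{{\rm C},1}^2\kappa_{{\rm C},2}^2\pC^2\sigma^2
\sqrt{n/T}\log^2n+\kappa^3\sigma^2\sqrt{T/N}+\kappa h/\sqrt{NT}.
\]
When $N\asymp T$ and $\kappa,\pC,\sigma$ are bounded, ours reduces to
$\lambda_r\to\infty$.

The conclusions also agree. Their matrix $O_F$ equals
$(T\Sigma J\Sigma)^{-1}\Sigma R^\top$, and their whitening factor is
$(T\Sigma\Omega_{L,i}\Sigma)^{-1/2}(O_F^\top)^{-1}$. Their statistic is thus
ours multiplied by $(\Sigma\Omega_{L,i}\Sigma)^{-1/2}\Sigma\Omega_{L,i}^{1/2}$.
This matrix is orthogonal and nonrandom given $F$, so the limit is unchanged.

\begin{theorem}\label{t:F}
Suppose that $9\log n\le N$, $s_r(\Omega_{F,t})\gtrsim1$,
$\|A^{-1}\|\|AU\|_{2,\infty}\to0$, $\sigma\nu\to0$ and
\[
\lambda_r\gg\kappa\kT\big(\sigma^2+\|A\|^2\|\bar Q\|_1\big)\,\nu n/\sqrt T.
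\]
Then $\sqrt T\,\Omega_{F,t}^{-1/2}\Sigma(\check V-V)^\top e_t
\overset d\to\mathcal N(0,I_r)$.
\end{theorem}

This is exactly the statistic of Theorem~8 of LY. Their factors are
sub-Gaussian, so $\sqrt T\nu\lesssim\|F\|_{2,\infty}\lesssim\sqrt{\log n}$ with
probability tending to one. Their hypotheses, which include
$T\gg\sigma^2\log^2n$ and a factor $\kappa^5\kT(n/T)\log^3n$ in the signal
condition, then imply ours. For random $F$, both limits hold unconditionally by
bounded convergence.

\appendix
\section*{Supplementary Material}

\section{Summary}

Section~\ref{s:tools} records the two standard tools. Section~\ref{s:sub} proves
the subspace bounds. Its core is a pair of moment inequalities, \eqref{eq:row}
for rows and \eqref{eq:col} for columns. Taking the moment of order $10\log n$
gives Theorem~\ref{t:row}. Taking the second moment gives the remainder
estimates for the limit theorems in Section~\ref{s:inf}.

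\section{Two Lemmas and Additional Notation}\label{s:tools}

For orthogonal projectors of equal rank, $\|P_1-P_2\|=\|(I-P_2)P_1\|$. Together
with $P_1-P_2=(I-P_2)P_1-P_2(I-P_1)$, this gives
\begin{equation}\label{eq:split}
\|P_1-P_2\|_{2,\infty}\le\|(I-P_2)P_1\|_{2,\infty}
+\|P_2\|_{2,\infty}\|P_1-P_2\|.
\end{equation}

Given $\zeta\in\mathbb R$, let $S_0=MQM^\top+\zeta I$. Its leading rank-$r$
projector is $\Pi$. Call a symmetric $S'$ \emph{separated} if both diagonal
blocks of $S'-S_0$ in the basis $(U,U_\perp)$ have norm at most $\Delta/4$. By
\eqref{eq:basic} and the Courant--Fischer theorem, $r$ eigenvalues of such a
matrix are at least $\zeta+3\Delta/4$, and the rest are at most
$\zeta+\Delta/4$. The first lemma is the $\sin\Theta$ theorem of \citet{dk}.

\begin{lemma}\label{l:dk}
If $S_1,S_2$ are separated, their leading rank-$r$ projectors satisfy
\[
\|P_1-P_2\|\le2\|(I-P_2)(S_1-S_2)P_1\|/\Delta.
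\]
\end{lemma}

\begin{proof}
Add a common constant to $\zeta$ and to both spectra so that all are positive.
With $Z=(I-P_2)P_1$ we have $ZS_1-S_2Z=(I-P_2)(S_1-S_2)P_1$. Moreover,
$\|ZS_1\|\ge(\zeta+3\Delta/4)\|Z\|$ and $\|S_2Z\|\le(\zeta+\Delta/4)\|Z\|$.
\end{proof}

We use the Hanson--Wright inequality \citep[Theorem~1.1]{rv} in the following
form. For standard $g$, a fixed square matrix $\Gamma$ and $y>0$, with
probability at least $1-2e^{-y}$,
\[
|g^\top\Gamma g-\operatorname{Tr}\Gamma|
\lesssim K^2(\|\Gamma\|_{\rm F}\sqrt y+\|\Gamma\|y).
\]
Write $k_p=K\sqrt{r+p}$ for $p\ge2$.

\begin{lemma}\label{l:hw}
Let $g$ be standard.

{\rm(a)} Let $Y$ be $m\times k$ with $\vect(Y)=\Gamma g$, where $\Gamma$ is
fixed and $\|\Gamma\|\le1$. Let $Q_0$ be fixed and symmetric with $\|Q_0\|\le1$.
For $x>0$, each of the following holds with probability at least $1-2e^{-x}$:
\[
\|YQ_0Y^\top-\EE YQ_0Y^\top\|\lesssim K^2(\|Q_0\|_{\rm F}\sqrt{m+x}+m+x),
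\qquad \|Y\|\lesssim K\sqrt{m+k+x}.
\]

{\rm(b)} Let $Z$ be independent of $g$ and of rank at most $2r$. If $\|Z\|\le z$
on an event $\cE$, for a constant $z$, then
$(\EE\|Zg\|^p1_\cE)^{1/p}\lesssim zk_p$.
\end{lemma}

\begin{proof}
For a unit vector $u$,
$u^\top YQ_0Y^\top u=g^\top\Gamma^\top(uu^\top\otimes Q_0)\Gamma g$. Apply
Hanson--Wright with $y=x+m\log9$ on a $1/4$-net of the sphere with at most $9^m$
points. This gives the first bound. The second follows on taking $Q_0=I_k$,
since $\|\EE YY^\top\|\le k$.

For (b), bound $1_\cE$ by $1\{\|Z\|\le z\}$ and condition on $Z$. Write $Zg$ in
an orthonormal basis of the range of $Z$, apply (a) with $m=1$ and $k\le2r$, and
integrate the tail.
\end{proof}

For a random matrix $Z$ and the event $\cE$ defined in Section~\ref{s:event},
set
\[
[Z]_p=\max_j\big(\EE\|Ze_j\|^p1_\cE\big)^{1/p}.
\]
By Minkowski's inequality this is a seminorm, and
\begin{equation}\label{eq:mink}
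[Z\Gamma]_p\le[Z]_p\|\Gamma\|_1\qquad\text{for fixed }\Gamma.
\end{equation}
If $Z$ has at most $n$ columns and $p=10\log n$, Markov's inequality gives
\begin{equation}\label{eq:markov}
\mathbb P\big(\cE\cap\{\max_j\|Ze_j\|>e[Z]_p\}\big)\le n^{-9}.
\end{equation}
For this $p$ we have $k_p\lesssim K\sqrt\ell$.

\section{Proofs in Section~\ref{sec:sub}}\label{s:sub}

\subsection{Proof of Theorem~\ref{t:spec}}

Apply Lemma~\ref{l:hw}(a) with $x=N$ to $EV/\sigma$, $EQV/\sigma$ and
$E/\sigma$. Since $M=MVV^\top$, with probability $1-O(e^{-N})$,
\begin{equation}\label{eq:ev1}
\|EV\|\lesssim K\sigma\sqrt N,\qquad \|S-MQM^\top-\Psi\|\lesssim\omega.
\end{equation}
Let $\zeta$ minimize $\|\Psi-\zeta I\|$. Then $\|S-S_0\|\le\Delta/4$, so $S$ is
separated. Lemma~\ref{l:dk} gives $\xi\le1/2$ and also
\[
\xi\le\frac2\Delta\|(I-\Pi)(S-S_0)P\|
\le\frac2\Delta\|(I-\Pi)(S-S_0)\Pi\|+\frac\xi2.
\]
The last norm is at most $C\omega+\|U^\top\Psi U_\perp\|$, which proves the
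bound on $\xi$. Finally,
\[
s_r(PX)\ge s_r(PXV)\ge(1-\xi)\sqrt T\,s_r(\Sigma)-\|EV\|\ge\lambda_r\sqrt T/4,
\]
because $C_0K\sigma\lambda_1\sqrt{NT}\le\Delta\le2\lambda_r^2T$. \qed

\subsection{Normalization and the Good Event}\label{s:event}

Replace $(L,A,B)$ by $(L/\sigma,A/\|A\|,B/\|B\|)$. This divides $X$ by $\sigma$
and leaves Theorem~\ref{t:row} unchanged. From now on $\|A\|=\|B\|=1$.

Let $D=G\bar QG^\top-\tau I$ and $d=K^2\sqrt{nN}$, so that
$EQE^\top=ADA+\tau\SC$. Let $\cE$ be the event on which \eqref{eq:ev1} holds
together with
\begin{gather*}
\|D\|\lesssim d,\qquad \|G\|\lesssim K\sqrt n,\qquad
\|U^\top EQV\|+\|GBQV\|_{2,\infty}\lesssim K\sqrt\ell,\\
\|U^\top E\|\lesssim K\sqrt{T+\ell},\qquad
\max_t\|Ge_t\|\lesssim K\sqrt{N+\ell}.
\end{gather*}
Lemma~\ref{l:hw}(a), with $x=N$ for the first two bounds and $x=10\log n$ for
the others, shows that $\mathbb P(\cE)\ge1-O(e^{-N}+n^{-9})$. Pointwise
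inequalities below are asserted on $\cE$. The leading projector of an auxiliary
matrix is set to zero if it is not unique.

\subsection{Proof of Theorem~\ref{t:row}(i)}

\paragraph{The eigenvector equation.}
Let $\zeta$ attain $h$ and put $H=\tau\SC-\zeta I$, so $\|H\|\le\|H\|_1=h$. Then
\[
S-S_0=MQE^\top+Y,\qquad Y=EQM^\top+ADA+H.
\]
Both $U^\top Y$ and the two diagonal blocks of $S-S_0$ are $O(\bar\omega)$, so
$S$ is separated. We have $(I-\Pi)P(S-\zeta I)=(I-\Pi)YP$, and $S-\zeta I$ is at
least $3\Delta/4$ on the range of $P$. Taking the $i$th row,
\[
\tfrac34\Delta\|P(I-\Pi)e_i\|\le\|PY^\top e_i\|+\mu\|U^\top Y\|.
\]
Lemma~\ref{l:hw}(b) gives $[MQE^\top]_p\lesssim k_p\lambda_1\sqrt T$. Hence, by
\eqref{eq:mink},
\begin{equation}\label{eq:eig}
\Delta[P(I-\Pi)]_p\lesssim k_p\lambda_1\sqrt T+\pC[PAD]_p+h[P]_p+\mu\bar\omega.
\end{equation}

\paragraph{Removing one row.}
Let $g_j=G^\top e_j$, $G_j=G-e_jg_j^\top$, $a_j=Ae_j$ and $X_j=M+AG_jB$. The
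matrix $S_j=X_jQX_j^\top+\tau a_ja_j^\top$ is independent of $g_j$. With
$x_j=AG_j\bar Qg_j$ and $z_j=MQBg_j$,
\[
ADe_j=x_j+D_{jj}a_j,\qquad
S-S_j=a_j(x_j+z_j)^\top+(x_j+z_j+D_{jj}a_j)a_j^\top.
\]
Here $\|a_j\|\le1$, $\|x_j\|+|D_{jj}|\le3\|D\|\lesssim d$ and
$\|z_j\|\lesssim\bar\omega$. Thus $\|S-S_j\|\lesssim\bar\omega$ and $S_j$ is
separated. Let $P_j$ be its leading projector. Lemma~\ref{l:dk} gives
\eqref{eq:idea}, and therefore
\[
\|Px_j\|\le\|P_jx_j\|
+\frac{Cd}\Delta\big(\|Px_j\|+\|z_j\|+\bar\omega\|Pa_j\|\big).
\]
Since $Cd/\Delta\le1/2$, the term $\|Px_j\|$ moves to the left, leaving
\[
\|PADe_j\|\lesssim\|P_jx_j\|+(d/\Delta)\|z_j\|+d\|Pa_j\|.
\]
The matrix $P_jAG_j\bar Q$ is independent of $g_j$, has rank at most $r$, and has
norm at most $\|G\|\lesssim K\sqrt n$. Lemma~\ref{l:hw}(b) applies to it and to
$MQB$. With \eqref{eq:mink} we obtain
\begin{equation}\label{eq:row}
[PAD]_p\lesssim k_p\big(K\sqrt n+d\lambda_1\sqrt T/\Delta\big)+d\pC[P]_p.
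\end{equation}

\paragraph{Conclusion.}
Insert \eqref{eq:row} into \eqref{eq:eig}. The total coefficient of $[P]_p$ is
$O(d\pC^2+h)=O(\bar\omega)$, and $[P]_p\le\mu+[P(I-\Pi)]_p$. Since
$\Delta\ge C_0\bar\omega\ge\pC d$, we conclude that
\begin{equation}\label{eq:rowfinal}
\Delta[P(I-\Pi)]_p\lesssim k_p(\lambda_1\sqrt T+K\pC\sqrt n)+\mu\bar\omega.
\end{equation}
By \eqref{eq:markov} this is the stated bound on $\|(I-\Pi)P\|_{2,\infty}$.
Lemma~\ref{l:dk} and \eqref{eq:ev1} give
$\xi\lesssim(K\lambda_1\sqrt{NT}+\bar\omega)/\Delta$, and \eqref{eq:split}
finishes the proof. \qed

\subsection{Proof of Theorem~\ref{t:row}(ii)}

\paragraph{Removing one column.}
Let $\zeta$ minimize $\|\Psi-\zeta I\|$, and put
$\varepsilon=(\omega+\|\Psi-\zeta I\|)/\Delta+\theta\le2/C_0$. Let $w_t=AGe_t$
and $X^{(t)}=X-w_te_t^\top B$. The matrix $S^{(t)}=X^{(t)}QX^{(t)\top}$ is
independent of $Ge_t$, and
\[
S-S^{(t)}=w_ty_t^\top+y_tw_t^\top,\qquad
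y_t=MQBe_t+\sum_{s\ne t}\bar Q_{st}w_s+\tfrac12\bar Q_{tt}w_t.
\]
As $\ell\lesssim N$, we have $\|w_t\|\lesssim K\sqrt N$ and
$\|w_t\|\|y_t\|\lesssim\omega+\theta\Delta\le\varepsilon\Delta$. So $S$ and
$S^{(t)}$ are within $O(\varepsilon\Delta)$ of $S_0$ and are separated. By
Lemma~\ref{l:dk}, the leading projector $P^{(t)}$ of $S^{(t)}$ satisfies
$\|P^{(t)}-\Pi\|\lesssim\varepsilon$, and
\begin{align*}
\|(P-\Pi)w_t\|&\le\|(P^{(t)}-\Pi)w_t\|
+\frac{2\|w_t\|}\Delta\big(\|y_t\|\|Pw_t\|+\|w_t\|\|Py_t\|\big)\\
&\lesssim\|(P^{(t)}-\Pi)w_t\|+\varepsilon\|Pw_t\|
+\frac{K^2N}\Delta\Big(\|MQBe_t\|+\sum_s|\bar Q_{st}|\|Pw_s\|\Big).
\end{align*}
Let $m=[(P-\Pi)AG]_p<\infty$. By Lemma~\ref{l:hw}(b), the first term on the
right has $p$th moment norm $O(\varepsilon k_p)$, and $[PAG]_p\le m+Ck_p$. Since
$MQB=MB^{-1}\bar Q$, we also have
$\|MQBe_t\|\le2\lambda_1\sqrt T\nu\|B^{-1}\|_1\|\bar Q\|_1$. Thus
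\[
m\lesssim\varepsilon(m+k_p)+\theta\|B^{-1}\|_1\lambda_1\sqrt T\nu.
\]
Move $m$ to the left and apply \eqref{eq:mink} to $E=(AG)B$:
\begin{equation}\label{eq:col}
[(P-\Pi)E]_p\lesssim\pT\varepsilon k_p+\theta\kT\lambda_1\sqrt T\nu.
\end{equation}

\paragraph{Conclusion.}
We have $\hat V=T^{-1/2}X^\top\hat U\hat\Sigma^{-1}$, so $(I-\Pi_V)\hat V=(I-\Pi_V)Z$
with $Z=T^{-1/2}E^\top\hat U\hat\Sigma^{-1}$. By \eqref{eq:split} and
Theorem~\ref{t:spec},
\[
\|\hat V\hat V^\top-\Pi_V\|_{2,\infty}\le\|Z\|_{2,\infty}+2\nu\|Z\|
\lesssim\frac{\max_t\|PEe_t\|+\nu\|PE\|}{\lambda_r\sqrt T}.
\]
Here $\|PE\|\le\|U^\top E\|+\xi\|E\|\lesssim K(\sqrt{T+\ell}+\sqrt n\,\xi)$. The
maximum is bounded by \eqref{eq:col}, the estimate $[\Pi E]_p\lesssim k_p$ from
Lemma~\ref{l:hw}(b), and \eqref{eq:markov}. \qed

\section{Proofs in Section~\ref{sec:inf}}\label{s:inf}

\subsection{Common Estimates}

We keep the normalization $\|A\|=\|B\|=1$ and reserve $\sigma$ for the original
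scale. Both theorems assume a lower bound on a matrix
$\Omega\preceq\sigma^2I$, so $\sigma\gtrsim1$. Let $\delta=\sqrt{n/T}/\lambda_r$.
In each proof we will check that $\kappa\delta\to0$. Since
$\Delta\gtrsim\lambda_r^2T$ and $\|\Psi\|\le T$, we then have
$(\omega+\|\Psi\|)/\Delta\lesssim\kappa\delta$. So Theorem~\ref{t:spec} applies
and gives $\xi\lesssim\kappa\delta$ on $\cE$, an event of probability tending to
one.

Put $W=T^{-1/2}\hat U\hat\Sigma^{-1}R$. Then
\[
\check V=X^\top W,\qquad W=PW,\qquad \|W\|\le4/(\lambda_r\sqrt T),\qquad
\|E^\top W\|\lesssim\delta.
\]
The choice of $R$ makes $V^\top\check V$ symmetric with eigenvalues in $[0,1]$.
Hence
$0\preceq I-V^\top\check V\preceq I-(V^\top\check V)^2=\check V^\top(I-\Pi_V)\check V$.
Since $(I-\Pi_V)\check V=(I-\Pi_V)E^\top W$, it follows that
\begin{equation}\label{eq:V}
\check V-V=(I-\Pi_V)E^\top W+V\cdot O(\delta^2),\qquad
\|\check V-V\|\lesssim\delta.
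\end{equation}
For fixed $Z\in\mathbb R^{T\times r}$ with $\|Z\|\le1$, second moments show that
$e_i^\top EZ$, $U^\top EZ$ and $U^\top Ee_t$ are $O_p(1)$, and that
$EZ=O_p(\sqrt N)$. In particular,
\begin{equation}\label{eq:PEZ}
\|PEZ\|\le\|U^\top EZ\|+\xi\|EZ\|=O_p(1+\sqrt N\kappa\delta).
\end{equation}
Finally, suppose that fixed vectors $c_{js}$ satisfy $\sum c_{js}c_{js}^\top=I_r$
and $\max\|c_{js}\|\to0$. Lyapunov's theorem and the Cram\'er--Wold device give
\begin{equation}\label{eq:clt}
\textstyle\sum_{j,s}G_{js}c_{js}\overset d\to\mathcal N(0,I_r).
\end{equation}

\subsection{Proof of Theorem~\ref{t:L}}

In normalized units, the hypotheses say that $\sigma\rho\to0$, where
\[
\rho=(\kappa^2+\pC^2)\delta+\frac\kappa{\sqrt N}
+\frac{\kappa T+h}{\lambda_r\sqrt{NT}}.
\]
In particular $\kappa\delta\to0$. As $h\le T\pC^2$, we also have
$\bar\omega/\Delta\lesssim\kappa\delta+\pC^2\delta^2\to0$.

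\paragraph{The estimating equation.}
Let $\check J=\check V^\top Q\check V$. Since $S$ commutes with $P$ and
$PX=\sqrt T\check L\check V^\top$,
\[
XQ\check V=SW=PSW=PXQ\check V=\sqrt T\check L\check J.
\]
Substituting $X=\sqrt TU\Sigma V^\top+E$ gives the exact identity
\begin{equation}\label{eq:normal}
\sqrt T(\check L-U\Sigma)\check J
=EQV+EQ(\check V-V)-\sqrt TU\Sigma(\check V-V)^\top Q\check V.
\end{equation}

\paragraph{The two remainders.}
Take $p=2$ and note that
$(\lambda_1\sqrt{NT}+\pC\sqrt{nN})/\Delta\to0$. Then \eqref{eq:rowfinal} gives
$[P]_2\lesssim N^{-1/2}$, and \eqref{eq:row} gives $[PAD]_2\lesssim\pC\sqrt n$.
Also $\|\tau\SC\|_1\le|\zeta|+h\le T+2h$ for the $\zeta$ attaining $h$. By
\eqref{eq:mink},
\[
[PEQE^\top]_2\lesssim\pC^2\sqrt n+(T+h)/\sqrt N.
\]
By \eqref{eq:V}, row $i$ of the second term in \eqref{eq:normal} is therefore
\[
e_i^\top EQE^\top PW+e_i^\top EQV\cdot O(\delta)=O_p(\rho).
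\]
For the third term, \eqref{eq:V} gives
$(\check V-V)^\top Q\check V=W^\top PE(I-\Pi_V)QV+O(\delta^2)$. By
\eqref{eq:PEZ}, its $i$th row is
\[
O_p\bigg(\sqrt T\mu\lambda_1
\Big\{\frac{1+\sqrt N\kappa\delta}{\lambda_r\sqrt T}+\delta^2\Big\}\bigg)
=O_p\Big(\frac\kappa{\sqrt N}+\kappa^2\delta
+\frac{\kappa n}{\lambda_r\sqrt{NT}}\Big)=O_p(\rho).
\]

\paragraph{The limit.}
The matrices $V$ and $F$ have the same column space and $\|F\|^2\le2T$, so
$s_r(J)\gtrsim s_r(F^\top QF)/T\gtrsim1$. Hence $\check J^{-1}J=I+O(\delta)$.
Multiply \eqref{eq:normal} on the right by this matrix and return to the
original scale:
\[
\sqrt TJ(\check L-U\Sigma)^\top e_i=V^\top QE^\top e_i+O_p(\sigma\rho).
\]
After multiplication by the bounded matrix $\Omega_{L,i}^{-1/2}$, the leading
term has the form \eqref{eq:clt} with
$c_{js}=A_{ij}\Omega_{L,i}^{-1/2}V^\top QBe_s$. These satisfy
\[
\|c_{js}\|\le\frac{\|BQV\|_{2,\infty}}{s_r(BQV)}
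\le\frac{\|B^{-1}\|\|BQV\|_{2,\infty}}{s_r(J)}\to0.
\]
Slutsky's theorem completes the proof. \qed

\subsection{Proof of Theorem~\ref{t:F}}

In normalized units, the hypotheses say that $\sigma(\gamma+\nu)\to0$, where
\[
\gamma=\kappa\kT(1+\|\bar Q\|_1)\frac{\nu n}{\lambda_r\sqrt T}.
\]
Since $\sqrt T\nu\ge1$, we have $\pT\kappa\delta\le\gamma$. So
$\kappa\delta\to0$, and $\lambda_1\ge1$ eventually. Consequently
$\pT\theta\le\theta\kT\lambda_1\sqrt T\nu\lesssim\gamma$. Thus \eqref{eq:col}
applies with $\varepsilon\lesssim\kappa\delta+\theta$, and for $p=2$ it gives
\[
\|(P-\Pi)Ee_t\|=O_p(\gamma).
\]

Let $W'=\sqrt TW\Sigma$. Multiplying $\check V=X^\top W$ by $V^\top$ shows that
$\sqrt T\Sigma U^\top W=I+O(\delta)$, so $U^\top W'=I+O(\kappa\delta)$.
Therefore
\[
W'=PW'=U\{I+O(\kappa\delta)\}+(P-\Pi)W'.
\]
As $\xi\le1/2$, this implies $\|W'\|\lesssim1$, and then
$e_t^\top E^\top W'=e_t^\top E^\top U+O_p(\gamma)$. By \eqref{eq:V} and
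\eqref{eq:PEZ},
\begin{align*}
\sqrt Te_t^\top(\check V-V)\Sigma
&=e_t^\top E^\top W'-e_t^\top V(PEV)^\top W'+O(\sqrt T\nu\lambda_1\delta^2)\\
&=e_t^\top E^\top U+O_p(\gamma+\nu),
\end{align*}
since $\nu\sqrt N\kappa\delta$ and $\sqrt T\nu\lambda_1\delta^2$ are both at most
$\gamma$. On the original scale the remainder is
$O_p(\sigma(\gamma+\nu))=o_p(1)$, and $\Omega_{F,t}^{-1/2}$ is bounded. Finally,
$\Omega_{F,t}^{-1/2}U^\top Ee_t$ has the form \eqref{eq:clt} with
$c_{js}=B_{st}\Omega_{F,t}^{-1/2}U^\top Ae_j$, and
$\|c_{js}\|\le\|A^{-1}\|\|AU\|_{2,\infty}\to0$. \qed

\end{document}
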